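# Flow Matching as a Fair Allocation: Optimal Locality and the Cost of Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact flow matching gives every training point the same probability. Nearest-point projection is as local as possible, but gives unequal probabilities. We determine how much locality the flow gives up in exchange for correct probabilities. For a stationary training set in $\mathbb R^d$, we use the flow to divide space into cells of equal volume. With a smooth compactly supported source, this single rule is optimal up to a constant for every stationary training set and every moment of order $1<p<\infty$, even when it is charged the full diameter of each cell. For Poisson points in dimension $d\ge3$, it attains the optimal tail $\exp(-\Theta(R^d))$. The Gaussian source does not. Its displacement tail is $\exp\bigl(-(c_d+o(1))R^d/(\log R)^{(d-1)/2}\bigr)$, with an explicit constant $c_d$ determined by late-time sliding along Voronoi interfaces. For $N$ samples from a smooth density, the bounded source recovers the population flow map uniformly in the interior at the optimal rate $(\log N/N)^{1/d}$. The Gaussian source misses this rate with probability tending to one.

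## 1. Introduction

A generator that reproduces a training set assigns each initial state, or seed, to a training point. The assignment is *fair* if all training points receive the same mass. It is *local* if each seed is sent to a training point near the sample that an infinite training set would have produced. Irregularities in the data put these two requirements in conflict.

Biccari, Huang, Liu, and Zuazua [3] describe the local side. For a fixed training set, they show that late-time flow matching follows the subgradient dynamics of the squared distance to the data. Away from Voronoi interfaces, this is a straight contraction toward the nearest site. Their distance-based generators inherit the Voronoi masses, so their transport estimate contains an allocation error that training cannot remove. The exact flow has no such error. How far must it depart from nearest-point assignment when the training set is large?

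We first study this question in units of the sample spacing, modeling the data by a stationary point process. The population flow is then the identity, and a fair assignment is an *allocation* of Lebesgue measure to the points. The answer depends on the source noise.

For a smooth source supported in a ball, Theorem 3.1 shows that flow matching is as local as any fair rule, up to a constant. If $S$ is any allocation of any stationary point process, and $\rho$ is the diameter of a typical flow-matching cell together with its site, then
$$
\mathbb E\rho^p\le C_{d,p}\,\mathbb E|S(0)|^p,\qquad 1<p<\infty .
$$
The flow uses neither $p$ nor the law of the process. For Poisson points, it also attains the best possible order of the tail.

For the Gaussian source, Theorem 3.2 gives the exact logarithmic asymptotics of the displacement tail. In dimension three, for example,
$$
\mathbb P(|T(0)|>R)=\exp\Bigl(-\Bigl(\frac{16\pi}{27}+o(1)\Bigr)\frac{R^3}{\log R}\Bigr).
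$$
The logarithm comes from the interface dynamics of [3]. A trajectory can slide along the axis of a long, slowly narrowing void, and such a void is much more probable than an empty ball of the same length. Theorem 4.1 shows that this mechanism also separates the two sources on typical finite training sets.

**Relation to earlier analysis and allocation methods.** Terminal convergence of flow matching [11, 12] is studied in [3, 19]. Pierret et al. [15] describe the topology of the cells for a fixed finite target, and Bozorgnia [4] compares them with Bayes and optimal-transport cells. Our concern is their size as the number of sites grows.

Known allocation rules include stable marriage [8], optimal transport [9], and gradient flows of Newtonian potentials [6, 14]. For Poisson points, gravitational allocation has diameter tail $\exp(-R^{1+o(1)})$ [6, 7]. The optimal order $\exp(-cR^d)$ is due to Markó and Timár [13], who combine the scheme of [1] with stable marriage. What is new in Theorem 3.1 is that one explicit ODE attains this order with cells diffeomorphic to balls, and competes with every allocation of every stationary process.

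Smoothing a point cloud and transporting along the resulting flux is an established idea in random matching [2]. Motion along the medial axis is the distance flow of Lieutier [10]. Our voids play a role similar to the "wormholes" of [7].

**Organization of the paper.** Section 2 defines the dynamics and allocations. Section 3 states the stationary results, and Section 4 treats finite training sets. The proofs are in Section 5, and Section 6 lists the remaining questions.

## 2. Generative dynamics and fair allocations

We write $\omega_d$ for the volume of the unit ball of $\mathbb R^d$. The source density $k$ is either the standard Gaussian $\gamma$ or the *bounded source*
$$
\beta(z)=\mathrm{const}\cdot e^{-1/(1-|z|^2)}\mathbf 1_{\{|z|<1\}}.
$$
Positive constants $c,C$ may depend on $d$ and may change from line to line.

### 2.1. Flow matching in the noise scale

Let $Z\sim k$ and $D\sim\mu$ be independent. The density and flux of $(1-t)Z+tD$ are
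$$
(m_t,J_t)(x)=\int (1,\,y-z)\,\frac{k(z)}{(1-t)^d}\,\mu(\mathrm dy),\qquad z=\frac{x-ty}{1-t}.
\tag{2.1}
$$
Exact flow matching solves $\dot X^F_t=(J_t/m_t)(X_t^F)$ in the region $\{m_t>0\}$.

Suppose that $\mu$ is uniform on a finite set $\mathcal Y$. With $\sigma=(1-t)/t$ and $X_\sigma=X^F_t/t$, the equation becomes
$$
\frac{\mathrm dX_\sigma}{\mathrm d\sigma}=v_\sigma(X_\sigma),\qquad v_\sigma=\frac{j_\sigma}{u_\sigma},\qquad
(u_\sigma,j_\sigma)(x)=\sigma^{-d}\sum_{y\in\mathcal Y}(k,\kappa)\Bigl(\frac{x-y}\sigma\Bigr),
\tag{2.2}
$$
where $\kappa(z)=zk(z)$. Generation runs toward decreasing $\sigma$. Since $\partial_\sigma u+\operatorname{div}j=0$, the flow transports the densities $u_\sigma$ to one another.

### 2.2. Stationary training sets

Equation (2.2) also makes sense when $\mathcal Y$ is a stationary simple point process of unit intensity. For a trajectory defined on $(0,\infty)$, we call $X_\infty$ its *seed* and $X_0$ its *endpoint* when these limits exist, and we set $T(X_\infty)=X_0$. The *cell* of a site $y$ is $T^{-1}(y)$. This rule uses no additional randomness and commutes with all isometries.

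An *allocation* is a random map $S$, defined almost everywhere, such that $(\mathcal Y,S-\mathrm{id})$ is jointly stationary and
$$
S_\#\mathrm{Leb}=\sum_{y\in\mathcal Y}\delta_y .
$$
It may use additional randomness. When $T$ is an allocation, put
$$
\rho=\operatorname{diam}\bigl(T^{-1}(T(0))\cup\{T(0)\}\bigr).
$$

We use the *mass transport principle* in the following form. If a random measure $\lambda$ and a field $S-\mathrm{id}$ are jointly stationary, then $\lambda$ and $S_\#\lambda$ have the same intensity.

## 3. Locality of the flow-matching allocation

**Theorem 3.1 (The bounded source is optimal).** *Let $k=\beta$. In each of the following cases, $T$ is an allocation and every cell is $C^1$-diffeomorphic to an open ball.*

*(i) **Every stationary training set.** Let $d\ge1$ and $1<p<\infty$. If $\mathcal Y$ has an allocation $S$ with $\mathbb E|S(0)|^p<\infty$, then*
$$
\mathbb E\rho^p\le C_{d,p}\,\mathbb E|S(0)|^p .
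$$

*(ii) **Poisson training sets.** If $\mathcal Y$ is Poisson and $d\ge3$, then*
$$
\mathbb P(\rho>R)\le Ce^{-cR^d}.
$$

Every Poisson allocation satisfies $\mathbb P(|S(0)|>R)\ge e^{-\omega_dR^d}$, because the ball $B(0,R)$ is empty with that probability. The order in (ii) is therefore optimal.

**Theorem 3.2 (The cost of the Gaussian source).** *Let $k=\gamma$, let $d\ge3$, and let $\mathcal Y$ be Poisson. Then $T$ is an allocation, with the following properties.*

*(i) **Exact displacement tail.***
$$
\lim_{R\to\infty}\frac{(\log R)^{(d-1)/2}}{R^d}\log\mathbb P(|T(0)|>R)=-c_d,
\qquad
c_d=\frac{\omega_{d-1}}d\Bigl(\frac{2\sqrt{d+1}}d\Bigr)^{d-1}.
$$

*(ii) **Bounded cells with long extensions.** For all large $R$,*
$$
\exp\bigl(-CR^{\frac{2d}{d+1}}(\log R)^{\frac{d-1}{d+1}}\bigr)\le\mathbb P(\rho>R)\le \exp\bigl(-cR^{\frac1{d+2}}\bigr).
$$

The Gaussian source thus loses a power of $\log R$ in the exponent for a typical seed. For whole cells, it reduces the power of $R$ from $d$ to less than two.

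## 4. Finite training sets and the choice of source

Let $f$ be a bounded, compactly supported probability density that is positive and $C^1$ on an open set $\Omega$. Fix a closed ball $K\subset\Omega$. Let $T_f$ and $T_N$ be the maps $X_0^F\mapsto X_1^F$ for the target $f$ and for the empirical measure of $N$ independent samples, with the same source. Set
$$
\mathcal E_N=\operatorname*{ess\,sup}_{z:\,T_f(z)\in K}|T_N(z)-T_f(z)| .
$$

**Theorem 4.1 (Uniform recovery of the population map).** *Let $d\ge3$. The following hold with probability tending to one, with constants depending on $f$ and $K$.*

*(i) For the bounded source,*
$$
c\Bigl(\frac{\log N}N\Bigr)^{1/d}\le\mathcal E_N\le C\Bigl(\frac{\log N}N\Bigr)^{1/d}.
$$
*The lower bound holds for every generator with values in the training set.*

*(ii) For the Gaussian source,*
$$
\mathcal E_N\ge c\Bigl(\frac{\log N}N\Bigr)^{1/d}\Bigl(\frac{\log N}{\log\log N}\Bigr)^{\frac{d-1}{2d}}.
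$$

## 5. Proofs of the analytical results

We first control large noise scales for both sources. This suffices for the bounded source, whose speed is at most one. We then relate Gaussian trajectories to empty regions, and finally treat finite training sets.

### 5.1. Large noise scales

Put $E_\sigma=(u_\sigma-1,j_\sigma)$ and $\eta=1/20$. Call $x$ *$r$-regular* if, for every $\sigma\ge r$, the improper integral $I_\sigma=\int_\sigma^\infty j_s(x)\,\mathrm ds$ converges and
$$
\sup_{B(x,4\sigma)}\bigl(|E_\sigma|+\sigma|DE_\sigma|\bigr)\le\frac{\eta r}\sigma,
\qquad |I_\sigma|\le\eta r .
\tag{5.1}
$$
An $r$-regular point is $r'$-regular for every $r'\ge r$.

**Lemma 5.1 (Trajectories up to infinite noise).** *Let $x$ be $r$-regular. For every $\sigma_*\in[r,\infty]$ and $x'\in B(x,3r)$, exactly one trajectory on $[r,\infty]$ satisfies $X_{\sigma_*}=x'$. It stays within $r/2$ of $x'$. The corresponding flow maps are injective local $C^1$ diffeomorphisms that transport the densities $u_\sigma$, with $u_\infty=1$.*

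*Proof.* On $B(x,4r)$, condition (5.1) gives
$$
|v_\sigma-j_\sigma(x)|\le5\eta r^2/\sigma^2,\qquad |Dv_\sigma|\le Cr/\sigma^2 .
$$
The equation for $X_\sigma+I_\sigma$ therefore has a right-hand side and a spatial derivative that are integrable on $[r,\infty)$. The usual existence, uniqueness, and differentiability theory applies on $[r,\infty]$. The displacement is at most $5\eta r+2\eta r<r/2$, so the trajectory does not leave $B(x,4r)$. Finally, $u_\sigma(X_\sigma)\det DX_\sigma$ is constant, and $u_\sigma(X_\sigma)\to1$. $\square$

**Lemma 5.2 (Uniform concentration).** *Let $\mathcal Y$ be a Poisson process or an independent sample, with mean measure $\nu$. For $\theta\in[0,1]^{d+1}$, put*
$$
F(\theta)=\sum_{y\in\mathcal Y}\phi(\theta,y)-\int\phi(\theta,y)\,\nu(\mathrm dy).
$$
*Suppose that every $\theta$-derivative of $\phi$ of order at most $d+1$ is bounded by $A$ and has squared $L^2(\nu)$ norm at most $An$. Then, with $c=c(A,d)$,*
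$$
\mathbb P(\sup|F|>an)\le2e^{-cna^2},\qquad 0<a\le1 .
$$

*Proof.* The fundamental theorem of calculus gives
$$
\sup|F|\le\sum_{\mathbf i\in\{0,1\}^{d+1}}\int|\partial^{\mathbf i}F|\,\mathrm d\theta .
$$
For small $\lambda>0$, Bernstein's bound gives $\mathbb Ee^{\lambda|\partial^{\mathbf i}F(\theta)|}\le2e^{C\lambda^2n}$. By Jensen's inequality, the same bound holds for $2^{-d-1}\sup|F|$. Apply Markov's inequality with $\lambda=ca$. $\square$

For a unit Poisson process and either source, apply the lemma to $E_\sigma$ and $\sigma DE_\sigma$ on each block $2^ir\le\sigma\le2^{i+1}r$. Take $n=(2^ir)^d$ and $a=c\,2^{-5i/4}$. When $d\ge3$ and $r\ge1$, the failure probabilities sum to at most
$$
\sum_{i\ge0}C\exp\bigl(-cr^d2^{i(d-5/2)}\bigr)\le Ce^{-cr^d}.
$$
Outside this event, the supremum in (5.1) is at most $\frac\eta4(r/\sigma)^{5/4}$, which implies both conditions. Hence
$$
\mathbb P(0\text{ is not }r\text{-regular})\le Ce^{-cr^d}.
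\tag{5.2}
$$

### 5.2. The bounded source

*Proof of Theorem 3.1.*

**Step 1: Construction and size of the cells.** Suppose that the origin is $r$-regular for some $r$. Fix a site $y$. For small $\sigma$, the ball $B(y,\sigma)$ is disjoint from the balls around the other sites, and $v_\sigma(x)=(x-y)/\sigma$ on it. The trajectories with endpoint $y$ are therefore exactly those that begin as rays $y+\sigma z$ with $|z|<1$.

The vector $v_\sigma$ is an average of vectors in the unit ball. Thus $\sigma-|X_\sigma-y|$ is nondecreasing, and each ray continues for all $\sigma$ inside $\{u_\sigma>0\}$. For large $r'$ it satisfies $X_{r'}\in B(0,2r')$, so it has a seed by Lemma 5.1.

The map $z\mapsto X_\infty$ is an injective local $C^1$ diffeomorphism with Jacobian $\beta(z)$. Its image, the cell of $y$, has volume one. Distinct cells are disjoint by uniqueness. If the origin is almost surely regular at some scale, the mass transport principle shows that the cells cover almost all of space.

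Suppose now that the $r$-regular origin lies in the cell of $y$. Its trajectory satisfies $|X_r|\le r/2$, so $|y|\le3r/2$. Every trajectory from $y$ lies in $B(0,5r/2)$ at scale $r$, and hence has its seed in $B(0,3r)$. Consequently,
$$
\rho\le6r\quad\text{whenever the origin is }r\text{-regular}.
\tag{5.3}
$$
Together with (5.2), this proves (ii).

**Step 2: Linearization along a competing allocation.** Put $\xi=S-\mathrm{id}$, fix $1<q<\min(p,2)$, and let $\varepsilon>0$ be small. On $B(0,4\sigma)$, every component of $E_\sigma$ and $\sigma DE_\sigma$ has the form
$$
\Delta_\sigma\phi=\sigma^{-d}\int\Bigl[\phi\Bigl(\frac{x+\xi(x)}\sigma\Bigr)-\phi\Bigl(\frac x\sigma\Bigr)\Bigr]\mathrm dx,
$$
where $\phi$ is supported in $B(0,5)$ and $\|\phi\|_{C^2}\le C$. Define
$$
L_\sigma\phi=\sigma^{-d-1}\int D\phi(x/\sigma)\,\xi(x)\,\mathrm dx,\qquad
\lambda_r=|\xi|^q\mathbf 1_{\{|\xi|>\varepsilon r\}}\mathrm dx,\qquad
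\Lambda_r=\lambda_r+S_\#\lambda_r .
$$
Use Taylor's formula where $|\xi|\le\sigma$, and bound the three terms separately where $|\xi|>\sigma$. For $\sigma\ge r$, this gives
$$
|\Delta_\sigma\phi-L_\sigma\phi|\le C\sigma^{-q}\bigl[(\varepsilon r)^q+\sigma^{-d}\Lambda_r(B(0,6\sigma))\bigr].
$$

Let $\mathcal B_r$ be the event that $\sigma^{-d}\Lambda_r(B(0,6\sigma))>(\varepsilon r)^q$ for some $\sigma$. Wiener's maximal inequality [20] states that the supremum of the ball averages of a stationary random measure exceeds $a$ with probability at most $C/a$ times its intensity. Therefore
$$
\mathbb P(\mathcal B_r)\le C(\varepsilon r)^{-q}\,\mathbb E\bigl[|\xi(0)|^q;\,|\xi(0)|>\varepsilon r\bigr].
\tag{5.4}
$$
Outside $\mathcal B_r$, the preceding estimate and Hölder's inequality yield
$$
|\Delta_\sigma\phi-L_\sigma\phi|\le C(\varepsilon r/\sigma)^q,\qquad |L_\sigma\phi|\le C\varepsilon r/\sigma\qquad(\sigma\ge r).
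\tag{5.5}
$$
For small $\varepsilon$, this gives the first condition in (5.1).

**Step 3: Cancellation across scales.** Since $j_\sigma(0)=-\Delta_\sigma\kappa$, it remains to control
$$
\mathcal S=\sup_{0<a<b}\Bigl|\int_a^bL_\sigma\kappa\,\mathrm d\sigma\Bigr| .
$$
The kernel $\mathsf K(x)=\int_0^\infty\sigma^{-d-1}D\kappa(x/\sigma)\,\mathrm d\sigma$ is smooth away from zero and homogeneous of degree $-d$. It has mean zero on spheres, because $\int D\kappa=0$. The same integral over $(a,\infty)$ equals $\mathsf K(x)$ for $|x|\ge a$ and is $O(a^{-d})$ for $|x|<a$.

As an operator on functions on $\mathbb R^d$, $\mathcal S$ is thus dominated by the maximal truncated singular integral of $\mathsf K$ and the Hardy–Littlewood maximal function. Both are bounded on $L^p(\mathbb R^d)$ for $1<p<\infty$ [18, Chapters I–II]. Restrict to $b\le b_0$, apply this bound to $\xi$ cut off to a large cube, and take expectations. Letting the cube and then $b_0$ grow, as in Calderón's transference argument [5], gives
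$$
\mathbb E\mathcal S^p\le C_{d,p}\,\mathbb E|\xi(0)|^p .
\tag{5.6}
$$

The integral $\int^\infty L_\sigma\kappa\,\mathrm d\sigma$ also converges almost surely. Indeed, its integrand vanishes for spatially constant fields, and is $O(\sigma^{-2})$ for fields $\chi(\cdot+x_0)-\chi$ with $\chi$ bounded and stationary. These fields span a dense subspace of $L^p$ by the mean ergodic theorem, and (5.6) extends convergence to the closure.

The remainder in (5.5) has integral at most $C\varepsilon^qr/(q-1)$ over $(r,\infty)$. For $\varepsilon=\varepsilon(d,p)$ small enough, we conclude that
$$
\mathbb P(0\text{ is not }r\text{-regular})\le\mathbb P(\mathcal B_r)+\mathbb P(\mathcal S>\varepsilon r).
$$
The right-hand side tends to zero, so Step 1 applies. Integrating against $r^{p-1}\mathrm dr$ and using (5.3), (5.4), and (5.6) proves (i). $\square$

### 5.3. Gaussian trajectories and empty regions

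Let $k=\gamma$. A prime on a trajectory denotes differentiation in $s=\log\sigma$. Let $\pi_y\propto e^{-|x-y|^2/2\sigma^2}$ be the normalized weights of the sites, and put
$$
\bar y_\sigma=\sum\pi_yy,\qquad e_\sigma=\sum\pi_y|x-y|^2,\qquad H_\sigma=-\sum\pi_y\log\pi_y .
$$
The soft squared distance is
$$
\psi_\sigma(x)=-2\sigma^2\log\sum_ye^{-|x-y|^2/2\sigma^2}=e_\sigma-2\sigma^2H_\sigma .
$$
Writing $\Phi=\operatorname{dist}(\cdot,\mathcal Y)^2$, direct calculation gives
$$
X'=X-\bar y_\sigma=\tfrac12\nabla\psi_\sigma,\qquad
\partial_s\psi_\sigma=-4\sigma^2H_\sigma,\qquad
D^2\psi_\sigma\le2I,\qquad
0\le\Phi-\psi_\sigma\le2\sigma^2H_\sigma .
\tag{5.7}
$$
In the clock $\tau=-2s$, this is a smooth version of the inclusion $\dot Z\in-\frac14\partial^{\mathrm C}\Phi(Z)$ of [3].

At fixed $x$, both $e_\sigma$ and $H_\sigma$ are nondecreasing in $\sigma$, since their derivatives are positive multiples of the variance of $|x-y|^2$. Moreover,
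$$
e_\sigma=\sigma^2\Bigl(d-\frac{\sigma\operatorname{div}j_\sigma}{u_\sigma}\Bigr),\qquad
H_\sigma=\frac{e_\sigma}{2\sigma^2}+\log\bigl((2\pi\sigma^2)^{d/2}u_\sigma\bigr).
$$
If $r\ge2$, $c\le u_r(x)\le C$, and $r|Dj_r(x)|\le C$, it follows that
$$
|x-\bar y_\sigma|^2\le e_\sigma\le Cr^2,\qquad H_\sigma\le\bar H:=C\log r\qquad(\sigma\le r).
\tag{5.8}
$$
Along a trajectory on which (5.8) holds, set $Q=\psi_\sigma(X_\sigma)+2\sigma^2\bar H$. Then (5.7) gives
$$
Q'\ge2|X'|^2,\qquad \Phi(X)\le Q\le\Phi(X)+2\sigma^2\bar H .
\tag{5.9}
$$

The next lemma shows that a long displacement requires a large empty region. From now on, $\alpha=(d-1)/2$.

**Lemma 5.3 (The smallest void).** *Let $X$ and $Q\ge0$ be $C^1$ on an interval of length at most $\Theta$, with $Q'\ge2|X'|^2$. Suppose that the endpoints of $X$ are at distance at least $\ell$. For $t\in[0,\ell]$, let $s(t)$ be the first time at which $X$ has advanced by $t$ in the direction of its total displacement. Then*
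$$
\int_0^\ell\min\{Q(s(t)),Q_1\}^\alpha\,\mathrm dt\ge\frac\ell dQ_1^\alpha,
\qquad Q_1=\frac{2(d+1)}d\,\frac{\ell^2}\Theta .
$$

*Proof.* Put $F(a)=(Q_1^\alpha-a^\alpha)_+$. The one-dimensional area formula and the Cauchy–Schwarz inequality give
$$
\int_0^\ell F(Q(s(t)))\,\mathrm dt\le\int F(Q)|X'|\,\mathrm ds
\le\Bigl(\frac\Theta2\int_0^{Q_1}F^2\Bigr)^{1/2}.
$$
Since $\int_0^{Q_1}F^2=\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)}Q_1^{2\alpha+1}$, the last expression equals $\frac{d-1}d\,\ell Q_1^\alpha$. Subtract it from $\ell Q_1^\alpha$. $\square$

Equality is attained by the increasing profile $g_*:[0,\ell]\to[0,Q_1]$ whose inverse has derivative proportional to $F$. Substitution gives
$$
\int_0^\ell\frac2{g_*'}=\Theta,\qquad\int_0^\ell g_*^\alpha=\frac\ell dQ_1^\alpha .
\tag{5.10}
$$

Conversely, a slender void forces trajectories to slide along its axis. Write $x=(x_1,z)\in\mathbb R\times\mathbb R^{d-1}$.

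**Lemma 5.4 (Sliding).** *Let $0<a<b$, and let $g$ be positive and $C^2$ on a compact interval $J$ whose interior contains $[0,b]$. Assume that $g'>0$ on $[0,a]$ and $g'(b)<0$, and fix $\theta>\int_0^a2/g'$. The following holds for every sufficiently small $\zeta>0$.*

*Let $0<w\le\zeta R$ and $h=\zeta w^2/R$. Let $\mathcal N\subset\mathbb S^{d-2}$ be closed and contain the coordinate vectors and their negatives. Put*
$$
\mathcal W=\{(Rt,\,w\sqrt{g(t)}\,\nu):t\in J,\ \nu\in\mathcal N\},\qquad
\mathcal Z=[-w,bR+w]\times\bar B(0,\zeta w).
$$
*Suppose that $|\psi_\sigma-\operatorname{dist}(\cdot,\mathcal W)^2|\le h^2$ on $\mathcal Z$ for $\sigma_-\le\sigma\le\sigma_+$, where $\log(\sigma_+/\sigma_-)\ge\theta R^2/w^2$. Then every trajectory in $[0,aR]\times B(0,\zeta w)$ at scale $\sigma_-$ lies in $[aR,bR]\times\bar B(0,\zeta w)$ at scale $\sigma_+$.*

*Proof.* Put $\Psi=\operatorname{dist}(\cdot,\mathcal W)^2$. For $x$ and $x+\mathbf e$ in $\mathcal Z$, the Hessian bound in (5.7) shows that the velocity at $x$ satisfies
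$$
2X'\cdot\mathbf e\ge\Psi(x+\mathbf e)-\Psi(x)-|\mathbf e|^2-2h^2 .
\tag{5.11}
$$

Suppose that $|z|=\zeta w$. Among the points of $\mathcal W$ nearest to $(x_1,0)$, choose one with $\nu\cdot z\ge|z|/\sqrt d$. Comparison with this point gives $\Psi(x_1,0)-\Psi(x)\ge cw|z|-|z|^2$. Apply (5.11) with $\mathbf e=(0,-z)$. Since $h\le\zeta w$, the velocity points strictly into the cylinder when $\zeta$ is small.

Now let $0\le x_1\le bR$ and $\mathbf e=(\pm h,0)$. A point of $\mathcal W$ nearest to $x+\mathbf e$ has parameter $t=x_1/R+O(\zeta)$. Bound $\Psi(x)$ using the wall point with the same $\nu$ and parameter $t\mp h/R$. The axial terms cancel, and
$$
\frac{\mathrm d}{\mathrm dt}\bigl|z-w\sqrt{g(t)}\,\nu\bigr|^2=w^2g'(t)(1+O(\zeta)).
$$
Using both signs in (5.11), we obtain
$$
X_1'=\frac{w^2}{2R}\bigl(g'(X_1/R)+O(\zeta)\bigr).
$$
For small $\zeta$, the trajectory reaches $x_1=aR$ within time $\theta R^2/w^2$. The axial velocity is positive at $aR$ and negative at $bR$, so the trajectory then remains between these levels. $\square$

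### 5.4. The Gaussian source

*Proof of Theorem 3.2.* Put $M=d^2+d+2$. Let $\mathcal G_r$ be the event that every point of $\mathbb Z^d\cap B(0,2r^M)$ is $r$-regular. By (5.2),
$$
\mathbb P(\mathcal G_r^c)\le Ce^{-cr^d}.
$$
For large $r$, estimate (5.8) holds throughout $B(0,r^M)$ on this event. We write $L=\log R$.

**Step 1: Fairness and the last part of the trajectory.** By Borel–Cantelli, almost surely every sufficiently distant lattice point $x$ is $\log|x|$-regular. Hence the velocity has at most linear growth on compact ranges of $\sigma$. By Lemma 5.1, every seed $x$ has a unique trajectory $X_\sigma(x)$ on $(0,\infty)$.

The map $X_\sigma$ sends Lebesgue measure to the restriction of $u_\sigma\,\mathrm dx$ to its range. This restriction and $u_\sigma\,\mathrm dx$ both have intensity one, so they coincide. For every jointly stationary field $F\ge0$, mass transport gives
$$
\mathbb EF(X_\sigma(0))=\mathbb E[u_\sigma(0)F(0)].
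\tag{5.12}
$$
Jensen's inequality for the weights $\pi_y$ now yields
$$
\mathbb Ee^{|v_\sigma(X_\sigma(0))|^2/4}\le\int e^{|z|^2/4}\gamma(z)\,\mathrm dz=2^{d/2},
\qquad \mathbb E\Phi(X_\sigma(0))\le d\sigma^2 .
$$
The endpoint $T(0)$ therefore exists and is a site almost surely. Fatou's lemma gives $T_\#\mathrm{Leb}\le\sum_y\delta_y$, and equality follows by comparing intensities. Applying Jensen's inequality once more, over $0<\sigma<\sigma_0$, gives
$$
\mathbb P\bigl(|X_{\sigma_0}(0)-T(0)|>a\bigr)\le2^{d/2}e^{-a^2/4\sigma_0^2}.
\tag{5.13}
$$

**Step 2: The relevant noise scales.** Fix a small $\varepsilon>0$, and set
$$
V=\frac{R^d}{L^\alpha},\qquad w=\frac R{\sqrt L},\qquad r=\frac R{L^{1/4}},\qquad
\sigma_0=R^{1-d/2},\qquad \sigma_-=\sigma_0L^d,\qquad\sigma_+=\frac R{L^2}.
$$
Call an event *negligible* if its probability is at most $e^{-AV}$ for every $A$ and all large $R$. The event $\mathcal G_r^c$ is negligible because $d/4<\alpha$. By (5.13), so is the event $|X_{\sigma_0}(0)-T(0)|>\varepsilon R$.

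On $\mathcal G_r$, the trajectory of the origin moves by at most $r/2$ above scale $r$. Between $\sigma_0$ and $r$, it satisfies $|X'|\le Cr$ and stays in $B(0,RL/2)$. On $[\sigma_0,\sigma_-]\cup[\sigma_+,r]$, it therefore moves by $O(r\log L)=o(R)$. Outside a negligible event,
$$
\Bigl|\,|T(0)|-|X_{\sigma_+}(0)-X_{\sigma_-}(0)|\,\Bigr|<2\varepsilon R .
\tag{5.14}
$$

**Step 3: The upper bound in (i).** Suppose that $\mathcal G_r$ and (5.14) hold, and that $|T(0)|>R$. Apply Lemma 5.3 between $\sigma_-$ and $\sigma_+$, with $\ell=(1-2\varepsilon)R$ and $\Theta=dL/2$. Then
$$
Q_1=\frac{4(d+1)\ell^2}{d^2L}.
$$
By (5.9), the ball of radius $\sqrt Q-Cw/L$ about each point of the trajectory contains no site.

Divide space into cubes of side $w/L$. The union of the empty cubes in $B(0,RL)$ contains the ball of radius $\sqrt{\min(Q,Q_1)}-Cw/L$ about each such point. Slicing perpendicular to the displacement shows that this union has volume at least
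$$
\omega_{d-1}\int_0^\ell\Bigl(\sqrt{\min\{Q(s(t)),Q_1\}}-\frac{Cw}L\Bigr)_+^{d-1}\mathrm dt
\ge\bigl(c_d(1-2\varepsilon)^d-o(1)\bigr)V .
$$
There are $O(L^{5d/2})$ cubes, and hence $e^{o(V)}$ possible unions. A union bound gives
$$
\mathbb P(|T(0)|>R)\le\exp\bigl(-(c_d(1-2\varepsilon)^d-o(1))V\bigr).
$$

**Step 4: The lower bound in (i).** Take the profile $g_*$ for $\ell=1+6\varepsilon$ and $\Theta=d/2$. Put $g(t)=g_*(t+2\varepsilon)$ on $[-\varepsilon,1+3\varepsilon]$. Extend it to a positive $C^2$ function on $J=[-\varepsilon,1+5\varepsilon]$, bounded by $\max g_*$, with $g'(1+4\varepsilon)<0$. Set $a=1+2\varepsilon$ and $b=1+4\varepsilon$. By (5.10), Lemma 5.4 applies with some $\theta<d/2$, and
$$
\omega_{d-1}\int_Jg^\alpha\le c_d+O(\varepsilon).
$$

Take $\mathcal N=\mathbb S^{d-2}$, and require the region $\{(Rt,z):t\in J,\ |z|<w\sqrt{g(t)}\}$ to be empty. This has probability at least $e^{-(c_d+O(\varepsilon))V}$.

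Conditionally, with probability tending to one, every point of $\mathcal W$ has a site within $2\sqrt R$. Indeed, a fixed fraction of each ball of radius $\sqrt R$ centered on $\mathcal W$ lies outside the region, and a net of polynomial size suffices. Intersecting with $\mathcal G_r$ removes only a negligible event.

On the resulting event, (5.7) gives
$$
|\psi_\sigma-\operatorname{dist}(\cdot,\mathcal W)^2|\le C(w\sqrt R+\sigma_+^2L)=o(R^2/L^2)
\quad\text{on }\mathcal Z,\quad\sigma\le\sigma_+ .
$$
Here $h=\zeta R/L$, and $\log(\sigma_+/\sigma_-)=(d/2-o(1))R^2/w^2$. By Lemma 5.4, the trajectory passing through the origin at scale $\sigma_-$ has moved by at least $aR$ at scale $\sigma_+$.

On the same event, there is a site within $Cw$ of the origin. Thus
$$
u_{\sigma_-}(0)\ge e^{-Cw^2/\sigma_-^2}=e^{-o(V)}.
$$
Formula (5.12) at scale $\sigma_-$ now gives
$$
\mathbb P\bigl(|X_{\sigma_+}(0)-X_{\sigma_-}(0)|\ge(1+2\varepsilon)R\bigr)\ge e^{-(c_d+O(\varepsilon))V}.
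$$
Use (5.14) and let $\varepsilon\to0$. Together with Step 3, this proves (i).

**Step 5: The lower bound in (ii).** Apply Lemma 5.4 with
$$
g(t)=10-(t-2)^2,\qquad J=[-1,5],\qquad a=1,\qquad b=3,\qquad w=(RL)^{1/(d+1)}.
$$
Let $\mathcal N$ consist only of the coordinate vectors and their negatives, so that $\mathcal W$ is a union of $2(d-1)$ curves. Mark points on these curves at axial spacing $h/4$.

Let $\mathcal T_R$ be the event that the ball of radius $h^2/(100w)$ about each mark contains exactly one site, and that $[-2R,6R]\times B(0,5w)$ contains no other site. There are $O(R^2/w^2)$ balls, each of volume at least $R^{-C}$. Hence
$$
\mathbb P(\mathcal T_R)\ge\exp\bigl(-CRw^{d-1}-CLR^2/w^2\bigr)\ge\exp\bigl(-CR^{\frac{2d}{d+1}}L^{\frac{d-1}{d+1}}\bigr).
\tag{5.15}
$$

Assume $\mathcal T_R$, and assume (5.8) on $B(0,10R)$ for some $r\le R^{2/3}$. The squared distance from a point of $\mathcal Z$ to a point moving along a wall curve has an interior minimum, and its second derivative in the axial coordinate is at most three. It follows that $|\Phi-\operatorname{dist}(\cdot,\mathcal W)^2|\le h^2/2$ on $\mathcal Z$. By (5.7), the approximation required in Lemma 5.4 holds for every $\sigma\le1/R$.

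Choose a small ball $U\subset(0,1)\times B(0,\zeta w)$ whose closure lies in the open Voronoi cell of a site $y$. Then $|y|\le5w$. On a compact convex neighborhood of $\bar U\cup\{y\}$ inside that cell, $\bar y_\sigma\to y$ uniformly as $\sigma\to0$. Generation moves toward $\bar y_\sigma$. For small $\sigma_-$, all trajectories through $U$ at scale $\sigma_-$ therefore stay in that neighborhood and end at $y$, as in [3].

Take $\sigma_-$ small enough to apply Lemma 5.4 with $\sigma_+=1/R$. At scale $1/R$, these trajectories have first coordinate in $[R,3R]$. Up to scale $r$, they move by a further $O(rL)=o(R)$. Thus
$$
\text{an open set of trajectories ends at }y\text{ and satisfies }|X_r-y|\ge2R/3 .
\tag{5.16}
$$

For the Poisson process, take $r=R^{2/3}$. Then $\mathbb P(\mathcal G_r^c)\le Ce^{-cR^2}$, which is much smaller than (5.15). On $\mathcal T_R\cap\mathcal G_r$, Lemma 5.1 shows that the cell of $y$, together with $y$, has diameter greater than $R/2$. By mass transport, the expected number of such sites in $B(0,5w)$ is $\omega_d(5w)^d\,\mathbb P(\rho>R/2)$. The lower bound follows.

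**Step 6: The upper bound in (ii).** Work on $\mathcal G_r$. Put $\delta=r^{-M}$, and let $\sigma\le\delta^2$ and $|x|\le r^M$. Let $A$ be the set of sites with $|x-y|^2\le\Phi(x)+\delta^2$. Since $e_\sigma-\Phi\le2\sigma^2\bar H$, the other sites have total weight at most $2\delta^2\bar H$. By Cauchy–Schwarz, the weighted mean $\tilde y$ of $A$ satisfies
$$
|x-\tilde y|\le2|x-\bar y_\sigma|+Cr\delta\sqrt{\log r}.
$$

Let $o$ and $\varrho$ be the center and radius of the smallest ball containing $A$. The center is a convex combination of points of $A$ on the boundary of that ball. Therefore, for every $y\in A$,
$$
\Phi(x)+2\langle y-x,x-o\rangle+|x-o|^2\le|y-o|^2\le\varrho^2\le\Phi(x)+\delta^2-|x-o|^2 .
$$
Averaging over $y$ gives $|x-o|\le|x-\tilde y|+\delta$.

Each such center is determined by at most $d+1$ sites within distance $Cr$ of it. Since $u_r\le2$, any ball of radius $2r$ in the region contains at most $n=Cr^{d(d+1)}$ possible centers. A trajectory that moves a distance $r$ travels a length at least $r/2$ at distance at least $r/(4n)$ from all of them. There its speed is at least $cr/n$, because $r\delta\sqrt{\log r}=o(r/n)$.

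By (5.9), each such passage changes the monotone quantity $Q\in[0,Cr^2]$ by at least $cr^2/n$. The total displacement below scale $\delta^2$ is thus $O(rn)=O(r^{M-1})$. Above that scale it is $O(r\log r)$.

Apply these bounds first to the trajectory of the origin, and then to every trajectory with the same endpoint. This gives $\rho\le Cr^{M-1}$ on $\mathcal G_r$. Since $d/(M-1)\ge1/(d+2)$, the upper bound follows. $\square$

### 5.5. Finite training sets

*Proof of Theorem 4.1.*

**Step 1: The population flow.** For the target $f$, the fields in (2.2) become
$$
(u_\sigma,j_\sigma)(x)=\int(1,z)\,k(z)f(x-\sigma z)\,\mathrm dz .
$$
On compact subsets of $\Omega$, for small $\sigma$, they have bounded gradients and $u_\sigma$ is bounded below. To see this, split $f$ by a smooth cutoff. The distant part contributes zero or an exponentially small amount. A unique population trajectory therefore ends at each point of $\Omega$.

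Both sources are log-concave, so along a trajectory
$$
\frac{\mathrm d}{\mathrm d\log\sigma}\log\bigl(\sigma^du_\sigma(X_\sigma)\bigr)
=-\operatorname{tr}\operatorname{Cov}\bigl(Z,\nabla\log k(Z)\mid D+\sigma Z=X_\sigma\bigr)\ge0 .
$$
Equivalently, $(1-t)^dm_t(X^F_t)$ does not decrease as $t$ decreases. The trajectory thus extends to $t=0$ within $\{m_t>0\}$.

Fix a closed ball $K'\subset\Omega$ containing $K$ in its interior. By compactness, the trajectories ending in $K'$ have a tubular neighborhood on which $m_t\ge c$ and $J_t/m_t$ is bounded and uniformly Lipschitz. In particular, $T_f$ is a locally bi-Lipschitz map from an open set of seeds onto $\Omega$.

The same monotonicity holds for the empirical target. For $k=\beta$, it shows that the rays issuing from the sites extend to seeds of total probability one. For $k=\gamma$, the map $T_N$ is defined almost everywhere by [3, Corollary 3.2].

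**Step 2: Comparison of the two flows.** Put $h_N=(A\log N/N)^{1/d}$, with $A$ large. Cover the part of the tube where $1-t\ge h_N$ by polynomially many space-time cubes with side comparable to $1-t$. Apply Lemma 5.2 to (2.1) on each cube, with $n=N(1-t)^d$.

With probability tending to one, the empirical errors in $(m_t,J_t)$ and $(1-t)D(m_t,J_t)$ are everywhere at most
$$
C\Bigl(\frac{\log N}{N(1-t)^d}\Bigr)^{1/2}.
$$
For large $A$, the denominators remain bounded below, so the velocity error satisfies the same bound. Since $d\ge3$, its integral over $[0,1-h_N]$ is $O(h_N)$.

By Gronwall's inequality, an empirical trajectory that meets a population trajectory ending in $K'$, at either end of this interval, stays within $Ch_N$ of it throughout.

**Step 3: The bounded source.** Both velocities are bounded by $1+\sup_{y\in\operatorname{supp}f}|y|$. The remaining time interval contributes $O(h_N)$, which proves the upper bound in (i).

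For the lower bounds, we use the standard Poisson approximation: the restriction of the sample to a set of probability $a$ is within total variation distance $a$ of a Poisson process with the same mean measure [16]. Choose $\lfloor\sqrt N\rfloor$ disjoint balls in $K$ of radius $c(\log N/N)^{1/d}$. Their total probability tends to zero. For small $c$, each is empty under the Poisson law with probability at least $N^{-1/4}$, independently of the others.

With probability tending to one, some ball therefore contains no sample. The open set of seeds that $T_f$ maps to the concentric ball of half the radius gives the lower bound in (i).

**Step 4: The Gaussian source.** Dilate space by $N^{1/d}$. The time $1-h_N$ corresponds to a noise scale $r\asymp(\log N)^{1/d}$. Step 2 gives $c\le u_r\le C$ and $r|Dj_r|\le C$ on the dilated ball $K$, so (5.8) holds there. Take
$$
R=c\,(\log N)^{\frac{d+1}{2d}}(\log\log N)^{-\frac{d-1}{2d}} .
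$$
Then $r\le R^{2/3}$ for large $N$. Estimate (5.15) remains valid for an intensity bounded above and below, and its right-hand side is at least $N^{-1/4}$ for small $c$.

As in Step 3, consider $\lfloor\sqrt N\rfloor$ disjoint translates of the cylinder defining $\mathcal T_R$, placed in the central half of the dilated ball. With probability tending to one, the event occurs in one of them. Returning to the original units, (5.16) gives an open set of seeds $z$ with
$$
|X^F_{1-h_N}(z)-T_N(z)|\ge\tfrac23RN^{-1/d}-Ch_N .
$$

By Step 2, the population trajectory through $X^F_{1-h_N}(z)$ has a seed within $Ch_N$ of $z$. Since $T_f$ is Lipschitz there, $|T_f(z)-X^F_{1-h_N}(z)|\le Ch_N$. In particular, $T_f(z)\in K$. Finally, $h_N=o(RN^{-1/d})$, so $\mathcal E_N\ge\frac12RN^{-1/d}$. This is (ii). $\square$

## 6. Conclusions

With a bounded source, exact flow matching assigns the correct probabilities and is as local, up to a constant, as any fair rule. This holds for every stationary training set in every moment of order $1<p<\infty$. For independent samples, its uniform error has the order of the largest gap in the data, which is also the minimax matching scale of Shor and Yukich [17].

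With a Gaussian source, some trajectories remain far from the data at very small noise levels and slide along Voronoi interfaces. These trajectories carry little mass, but they determine the displacement tail and cause the loss in uniform accuracy. A source of compact support removes the effect.

The results concern exact fields, and their constants depend on the dimension. We have not determined the exact diameter exponent for the Gaussian source. The endpoint $p=1$, planar Poisson data, and learned velocity fields are also left open.

## References

1. M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica* 4 (1984).
2. L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173 (2019).
3. U. Biccari, J. Huang, K. Liu, E. Zuazua. Late-time dynamics of flow matching: distance geometry and learning. arXiv:2611.27653 (2026).
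4. F. Bozorgnia. Speciation in score-based diffusion as a partition problem. arXiv:2611.39479 (2026).
5. A. P. Calderón. Ergodic theory and translation-invariant operators. *Proc. Natl. Acad. Sci. USA* 59 (1968).
6. S. Chatterjee, R. Peled, Y. Peres, D. Romik. Gravitational allocation to Poisson points. *Ann. of Math.* 172 (2010).
7. S. Chatterjee, R. Peled, Y. Peres, D. Romik. Phase transitions in gravitational allocation. *Geom. Funct. Anal.* 20 (2010).
8. C. Hoffman, A. E. Holroyd, Y. Peres. A stable marriage of Poisson and Lebesgue. *Ann. Probab.* 34 (2006).
9. M. Huesmann, K.-T. Sturm. Optimal transport from Lebesgue to Poisson. *Ann. Probab.* 41 (2013).
10. A. Lieutier. Any open bounded subset of $\mathbb R^n$ has the same homotopy type as its medial axis. *Computer-Aided Design* 36 (2004).
11. Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. *ICLR* (2023).
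12. X. Liu, C. Gong, Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR* (2023).
13. R. Markó, Á. Timár. A Poisson allocation of optimal tail. *Ann. Probab.* 44 (2016).
14. F. Nazarov, M. Sodin, A. Volberg. Transportation to random zeroes by the gradient flow. *Geom. Funct. Anal.* 17 (2007).
15. E. Pierret, J. Hertrich, S. Hurault, J. Delon. Tessellations of semi-discrete flow matching. arXiv:2605.07513 (2026).
16. R.-D. Reiss. *A Course on Point Processes*. Springer, 1993.
17. P. W. Shor, J. E. Yukich. Minimax grid matching and empirical measures. *Ann. Probab.* 19 (1991).
18. E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
19. Z. Wan, Q. Wang, G. Mishne, Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. *ICML* (2025).
20. N. Wiener. The ergodic theorem. *Duke Math. J.* 5 (1939).
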